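# A Short Derivation of the Causal Effect of Control Plans in Nonrecursive Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a process follows a linear structural equation model with feedback, and that the equation of a treatment variable is replaced by a linear control plan. Kuroki and Cai (2007) expressed the resulting mean and variance of a response, and the plan of least variance, through total effects and observational moments. We derive these quantities from one subtraction, one scalar equation and one least squares regression. Their theorem is not true exactly as printed: one term of the variance has the wrong sign, and the proposed coefficient need not be optimal when the plan may use several descendants of the treatment. We prove the corrected theorem in the full generality of their model, determine when the printed coefficient is optimal, and give a counterexample to the printed statement.

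## 1 INTRODUCTION

A control plan sets a treatment $X$ as a function of other variables, with the aim of keeping a response $Y$ near a target. When the plan uses variables that $X$ itself affects, it creates a feedback loop. Nonrecursive structural equation models are then the natural setting for predicting its effect from observational data.

Balke and Pearl (1995) evaluated interventions in linear models by giving the actual and the modified model the same disturbances. Cai and Kuroki (2005) rewrote their formulas through total effects and studied plans based on covariates. Pearl (2007; 2009, pp. 389–391) obtained the counterfactual mean under a constant intervention from the fact that $Y$ minus the total effect times $X$ is unchanged by the intervention. Yao and Evans (2022, Theorem 3.9) similarly described the removal of an edge as a linear transformation of the original variables.

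Plans with feedback are the subject of Theorem 1 of Kuroki and Cai (2007). Its proof uses two partitioned inverses, the matrix inversion lemma, the covariance matrix of the disturbances, and a long expansion in which the unused covariates cancel. The closest later derivation known to us is that of Kuroki (2017, Section 4), which allows several treatments and conditioning on evidence, and extends Kuroki (2012). It solves the controlled model in terms of the disturbances, expresses their moments through observational moments, and multiplies out the resulting block matrices.

In this paper, we apply Pearl's observation to plans with feedback. Comparing the two models before taking any moments reduces the loop to one equation in one unknown, and the optimal plan becomes an ordinary regression. Neither the moments of the original disturbances nor any block matrix products are needed.

The theorem of Kuroki and Cai (2007) cannot be proved verbatim, since Section 4 gives a stable model in which its coefficient is not optimal and its variance formula is negative. We prove its mean formula as printed. We prove its formula for the minimum variance with one sign corrected, provided that $X$ has a nonzero total effect on $Y$, and we treat a zero total effect separately. We also give the coefficient that attains the minimum, for any number of variables used for control.

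## 2 PRELIMINARIES

### 2.1 LINEAR STRUCTURAL EQUATION MODEL

Let the random vector $\boldsymbol V$ satisfy

$$\boldsymbol V=\boldsymbol c+A\boldsymbol V+\boldsymbol\epsilon. \tag{1}$$

Here $\boldsymbol c$ is constant, the matrix $A$ of path coefficients has zero diagonal, and the disturbances $\boldsymbol\epsilon$ have mean zero and finite variances. The path diagram has an arrow $V_j\to V_i$ when $A_{ij}\ne0$, and it may contain cycles.

Means, variances and covariance matrices in model (1) are written $\mu_x$, $\sigma_{xx}$, $\Sigma_{fw}$, and so on. Regression coefficients are written $B_{fw}=\Sigma_{fw}\Sigma_{ww}^{-1}$, $B_{fx}=\Sigma_{fx}/\sigma_{xx}$, and so on. For these to be defined, we take $\Sigma_{ww}$ and $\sigma_{xx}$ to be nonsingular. A prime denotes transposition.

### 2.2 STABLE CONDITION

Model (1) is stable if every eigenvalue of $A$ has modulus less than one. In that case $I-A$ is nonsingular and (1) has a unique solution. This is the only consequence of stability that we use.

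## 3 CONTROL PLAN

### 3.1 PROBLEM DESCRIPTION

Divide $\boldsymbol V$ into the treatment $X$, its descendants $\boldsymbol S$ (other than $X$ itself), and the remaining variables $\boldsymbol T$. The equations of $\boldsymbol S$ and $\boldsymbol T$ are

$$\boldsymbol S=\boldsymbol c_s+A_{ss}\boldsymbol S+A_{sx}X+A_{st}\boldsymbol T+\boldsymbol\epsilon_s,\qquad \boldsymbol T=\boldsymbol c_t+A_{tt}\boldsymbol T+\boldsymbol\epsilon_t. \tag{2}$$

Since $A$ is block triangular with $A_{tt}$ as a diagonal block, stability makes $I-A_{tt}$ nonsingular.

Let $\boldsymbol F$ be a subvector of $\boldsymbol S$ whose first component is the response $Y$, and let $\boldsymbol W$ be a subvector of $\boldsymbol T$. A control plan keeps (2) and replaces the equation of $X$ by

$$X=h(\boldsymbol F,\boldsymbol W,\epsilon_x^*)=x+\boldsymbol a'\boldsymbol F+\boldsymbol b'\boldsymbol W+\epsilon_x^*. \tag{3}$$

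The error $\epsilon_x^*$ is independent of $\boldsymbol\epsilon$ and has mean zero and variance $\sigma^*\ge0$. We mark the solution of the controlled model (2)–(3) by a star. Thus $E(Y^*)$ and $\operatorname{var}(Y^*)$ are the causal effects of $\operatorname{set}(X=h(\boldsymbol F,\boldsymbol W,\epsilon_x^*))$ on the mean and on the variance. The problem is to evaluate them and, for a given $\boldsymbol a$, to minimize $\operatorname{var}(Y^*)$ over $\boldsymbol b$.

### 3.2 FORMULATION

As in the original theorem, the total effect of $X$ on $\boldsymbol S$ is $\boldsymbol\tau=(I-A_{ss})^{-1}A_{sx}$, which presupposes that $I-A_{ss}$ is nonsingular. Let $\boldsymbol\gamma$ be the part of $\boldsymbol\tau$ corresponding to $\boldsymbol F$, with first component $\gamma_{yx}$. For $\boldsymbol a'\boldsymbol\gamma\ne1$, put

$$D=I+\frac{\boldsymbol\gamma\boldsymbol a'}{1-\boldsymbol a'\boldsymbol\gamma},\qquad M=B_{fw}-\boldsymbol\gamma B_{xw},$$

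$$\Omega=\Sigma_{ff}+\boldsymbol\gamma\boldsymbol\gamma'\sigma^*+(\boldsymbol\gamma-B_{fx})(\boldsymbol\gamma-B_{fx})'\sigma_{xx}-B_{fx}B_{fx}'\sigma_{xx}-M\Sigma_{ww}M',$$

and let $\boldsymbol d'$ be the first row of $D$. Note that $D\boldsymbol\gamma=\boldsymbol\gamma/(1-\boldsymbol a'\boldsymbol\gamma)$, and hence $\boldsymbol d'\boldsymbol\gamma=\gamma_{yx}/(1-\boldsymbol a'\boldsymbol\gamma)$.

**THEOREM 1**

Let model (1) be stable, and let $\boldsymbol a'\boldsymbol\gamma\neq1$, as is the case when $|\boldsymbol a'\boldsymbol\gamma|<1$. For every $\boldsymbol b$, the controlled model has a unique solution, and

$$E(Y^*)=\mu_y+\gamma_{yx}(x-\mu_x+\boldsymbol b'\boldsymbol\mu_w)+\frac{\gamma_{yx}}{1-\boldsymbol a'\boldsymbol\gamma}\,\boldsymbol a'\{\boldsymbol\mu_f+\boldsymbol\gamma(x-\mu_x+\boldsymbol b'\boldsymbol\mu_w)\}, \tag{4}$$

$$\operatorname{var}(\boldsymbol F^*)=D\{\Omega+(M+\boldsymbol\gamma\boldsymbol b')\Sigma_{ww}(M+\boldsymbol\gamma\boldsymbol b')'\}D'. \tag{5}$$

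If $\gamma_{yx}\ne0$, then $\operatorname{var}(Y^*)$ has the unique minimizer $\boldsymbol b_{\rm opt}$ given by

$$\boldsymbol b_{\rm opt}'=\frac{\boldsymbol d'(\boldsymbol\gamma B_{xw}-B_{fw})}{\boldsymbol d'\boldsymbol\gamma}, \tag{6}$$

and the minimum is the $(1,1)$ component of $D\Omega D'$. If $\gamma_{yx}=0$, then $Y^*=Y$ for every $\boldsymbol b$. □

**PROOF: THE MEAN**

Give both models the same $\boldsymbol\epsilon_s$ and $\boldsymbol\epsilon_t$, and subtract their equations (2). The controlled versions of (2) are then equivalent to

$$\boldsymbol T^*=\boldsymbol T,\qquad \boldsymbol S^*-\boldsymbol S=\boldsymbol\tau(X^*-X).$$

In particular, $\boldsymbol F^*=\boldsymbol F+\boldsymbol\gamma(X^*-X)$, so the plan $X^*=h(\boldsymbol F^*,\boldsymbol W,\epsilon_x^*)$ becomes the scalar equation

$$(1-\boldsymbol a'\boldsymbol\gamma)(X^*-X)=h(\boldsymbol F,\boldsymbol W,\epsilon_x^*)-X.$$

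This has exactly one solution, which gives

$$\boldsymbol F^*=\boldsymbol F+\boldsymbol\gamma\,\frac{h(\boldsymbol F,\boldsymbol W,\epsilon_x^*)-X}{1-\boldsymbol a'\boldsymbol\gamma}=D\{\boldsymbol F+\boldsymbol\gamma(x-X+\boldsymbol b'\boldsymbol W+\epsilon_x^*)\}. \tag{7}$$

The expectation of the first row of the last expression is (4). The middle expression shows that $Y^*=Y$ when $\gamma_{yx}=0$.

**PROOF: THE VARIANCE**

The regression coefficient of $\boldsymbol F-\boldsymbol\gamma X$ on $\boldsymbol W$ is $M$, so $\boldsymbol R=\boldsymbol F-\boldsymbol\gamma X-M\boldsymbol W$ is uncorrelated with $\boldsymbol W$. By (7),

$$\boldsymbol F^*=D\{\boldsymbol\gamma x+\boldsymbol R+\boldsymbol\gamma\epsilon_x^*+(M+\boldsymbol\gamma\boldsymbol b')\boldsymbol W\}.$$

The three random terms in braces are uncorrelated. Moreover,

$$\operatorname{var}(\boldsymbol R)=\Sigma_{ff}+(\boldsymbol\gamma\boldsymbol\gamma'-\boldsymbol\gamma B_{fx}'-B_{fx}\boldsymbol\gamma')\sigma_{xx}-M\Sigma_{ww}M'=\Omega-\boldsymbol\gamma\boldsymbol\gamma'\sigma^*.$$

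Adding the three covariance matrices gives (5). Its $(1,1)$ component is

$$\operatorname{var}(Y^*)=\boldsymbol d'\Omega\boldsymbol d+\boldsymbol v'\Sigma_{ww}\boldsymbol v,\qquad \boldsymbol v'=\boldsymbol d'M+(\boldsymbol d'\boldsymbol\gamma)\boldsymbol b'.$$

The first term does not involve $\boldsymbol b$, and the second is positive unless $\boldsymbol v=\boldsymbol 0$. When $\gamma_{yx}\ne0$ we have $\boldsymbol d'\boldsymbol\gamma\neq0$, and $\boldsymbol v=\boldsymbol 0$ is exactly (6). □

We now compare Theorem 1 with the statement of Kuroki and Cai (2007). Their mean formula is (4). Their variance formula is $D\Omega D'$, except that the term $(\boldsymbol\gamma-B_{fx})(\boldsymbol\gamma-B_{fx})'\sigma_{xx}$ carries a minus sign. That is a misprint, as their own proof ends with a plus sign.

The difference in the coefficient is substantive. They have $\boldsymbol\gamma$ in place of the weight vector $\boldsymbol d$ of (6):

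$$\boldsymbol b_{\rm KC}'=\frac{\boldsymbol\gamma'(\boldsymbol\gamma B_{xw}-B_{fw})}{\boldsymbol\gamma'\boldsymbol\gamma}.$$

They obtain this as the solution of their equation (10), which reads

$$M+\boldsymbol\gamma\boldsymbol b'=0. \tag{8}$$

When $\boldsymbol F$ has several components, however, (8) has more equations than unknowns and may have no solution. The next result shows that its solvability is the condition missing from their statement.

**COROLLARY 1**

Suppose that $\gamma_{yx}\ne0$.

(i) If (8) has a solution, as it always does when $\boldsymbol F=Y$, then $\boldsymbol b_{\rm KC}=\boldsymbol b_{\rm opt}$ for every $\boldsymbol a$ with $\boldsymbol a'\boldsymbol\gamma\ne1$. Under this plan $\operatorname{var}(\boldsymbol F^*)=D\Omega D'$.

(ii) If (8) has no solution, then the vectors $\boldsymbol a$ for which $\boldsymbol b_{\rm KC}$ is optimal lie in an affine hyperplane. □

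**PROOF**

(i) If $M=-\boldsymbol\gamma\boldsymbol b_0'$, both coefficients reduce to $\boldsymbol b_0$, and the second term of (5) vanishes.

(ii) Let $N=M+\boldsymbol\gamma\boldsymbol b_{\rm KC}'\ne0$, with first row $\boldsymbol n'$. By (6), $\boldsymbol b_{\rm KC}$ is optimal exactly when $\boldsymbol d'N=0$, that is, when

$$(1-\boldsymbol a'\boldsymbol\gamma)\boldsymbol n'+\gamma_{yx}\boldsymbol a'N=0.$$

The left side is affine in $\boldsymbol a$. If it vanished identically, taking $\boldsymbol a=\boldsymbol 0$ would give $\boldsymbol n=\boldsymbol 0$, and then $\gamma_{yx}\neq0$ would give $N=0$. Hence its zeros lie in a hyperplane. □

Two further properties are immediate. First, $\operatorname{cov}(Y^*,\boldsymbol W)=\boldsymbol v'\Sigma_{ww}$, so the optimal plan is the one that makes the response uncorrelated with $\boldsymbol W$. Kuroki and Cai (2007) noted this property, and it holds for $\boldsymbol b_{\rm opt}$ whether or not (8) is solvable. Second, $\boldsymbol b$ enters only an off-diagonal block of the block triangular coefficient matrix of the controlled model. Requiring that model to be stable therefore places no restriction on $\boldsymbol b$.

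## 4 EXAMPLE

We show that both corrections are necessary. Consider the model

$$W=\epsilon_w,\qquad X=\tfrac12Y+\epsilon_x,\qquad Y=X+W+\epsilon_y,\qquad L=X+\epsilon_l,$$

with independent standard normal disturbances, and let $\boldsymbol F=(Y,L)'$. The nonzero eigenvalues of $A$ are $\pm1/\sqrt2$, so the model is stable. Solving it gives $X=W+\epsilon_y+2\epsilon_x$ and $Y=2(W+\epsilon_y+\epsilon_x)$. Hence

$$\sigma_{xx}=6,\qquad\sigma_{xy}=8,\qquad\sigma_{yy}=12,\qquad\boldsymbol\gamma=(1,1)',\qquad M=(1,0)'.$$

Take the plan $X=x-\frac12Y+bW$, for which $\boldsymbol a=(-\frac12,0)'$, $\sigma^*=0$ and $\boldsymbol d=(\frac23,0)'$. We have $|\boldsymbol a'\boldsymbol\gamma|=\frac12$. The controlled model is also stable, with nonzero eigenvalues $\pm i/\sqrt2$. Direct substitution, without Theorem 1, gives

$$Y^*=\tfrac23\{x+(1+b)W+\epsilon_y\},\qquad\operatorname{var}(Y^*)=\tfrac49\{1+(1+b)^2\}.$$

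The minimum is $4/9$, attained at $b=-1$, in agreement with (6). The printed coefficient is $b_{\rm KC}=-\frac12$, which gives the larger variance $5/9$. For a general $\boldsymbol a=(a_1,a_2)'$, equation (6) gives $b_{\rm opt}=a_2-1$, so $b_{\rm KC}$ is optimal only on the line $a_2=\frac12$.

For the plan above, the $(1,1)$ component of $D\Omega D'$ is

$$\tfrac49\left(12+\tfrac23-\tfrac{32}3-1\right)=\tfrac49,$$

as it should be. The printed sign replaces $+\frac23$ by $-\frac23$ and yields the impossible variance $-4/27$.

## 5 DISCUSSION

Equation (7) writes the controlled variables as an explicit function of the observational variables and the error of the plan. The mean, the variance and the optimal coefficient all follow from it by elementary regression. The argument assumes neither normality nor independence among the original disturbances. Variables of $\boldsymbol S$ and $\boldsymbol T$ outside $\boldsymbol F$ and $\boldsymbol W$ drop out at the first step, so $\boldsymbol\gamma$, $\sigma^*$ and the first two moments of $(\boldsymbol F,X,\boldsymbol W)$ suffice to evaluate a plan.

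The use of shared disturbances is due to Balke and Pearl (1995), and the invariance behind the subtraction is the one used by Pearl (2007). The moment formulas themselves are known. Versions valid for every $\boldsymbol b$ appear in the proof of Kuroki and Cai (2007) and, in greater generality, in equations (10) and (11) of Kuroki (2017). What this paper contributes is the shorter derivation, together with the coefficient (6) and Corollary 1, which cover the case where (8) has no solution.
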